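# A Short Proof of the Norm Preservation Bounds for CNN

Claude

*Autonomous unpublished manuscript*

## Abstract

Shang bounded the $l^2$ norm of the output of a convolution+relu+max-pooling layer above and below by multiples of the norm of its input, assuming incoherent filters and a sparse nonnegative input model. That proof uses frame theory, the eigenvalues of Gram matrices, Gershgorin's theorem and a positivity lemma. We prove the same bounds, with the same constants, by three applications of the Cauchy–Schwarz inequality. The argument is self-contained. It also removes the assumption that the nonzero coefficients of the input are large relative to their sum.

## 1 Introduction

A layer of a convolutional neural network (CNN) correlates its input $x$ with the shifts of several filters, rectifies the responses, and keeps the largest response of each filter. Write $f_{\mathrm{cnn}}(x)$ for the result. Most responses are discarded, so it is natural to ask how much of the norm of $x$ survives. Shang [1, Theorem 2.2] answered this question for incoherent filters. This note makes two contributions.

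1. We prove Shang's theorem with one chain of inequalities. The ratio $\|f_{\mathrm{cnn}}(x)\|/\|x\|$ lies between two ratios of the form $\|\sum_i a_it_i\|/\|a\|$, where $t_i$ is a shift of the $i$th filter. Expanding a square estimates both.
2. We show that the theorem holds without Assumption A2.3 of [1], although an intermediate inequality of the original proof then fails.

### 1.1 Related Work

The only earlier proof of the theorem known to us is the one in [1]. Shang et al. [2] use similar frame and eigenvalue arguments to bound the reconstruction error for the concatenated relu (crelu). Gilbert et al. [3] also consider inputs built from at most one shift of each filter. They bound the error of the linear reconstruction from the pooled activations under a restricted isometry hypothesis. Our auxiliary vector $z$ is a reconstruction of this kind.

Our ingredients are classical. Pairing $x$ with the vector synthesized from its own responses is the usual route to Bessel-type inequalities such as Bombieri's (see Dragomir [4]). The upper bound is a special case of that inequality. Estimate (S3) below is the standard bound on restricted isometry constants in terms of coherence [5, Chapters 5–6]. The chain of ratios is the ascent property of the power method, which Journée et al. [6] establish for convex functions on general compact sets. What we add is the observation that relu and max-pooling perform one such ascent step, and that this gives both of Shang's bounds at once. The proof does not invoke any of these results.

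## 2 Mathematical analysis

Section 2.1 fixes the model. Section 2.2 states the theorem and compares the two proofs, and Section 2.3 examines the assumptions through examples.

### 2.1 Problem Setup

Let $w_1,\dots,w_K$ be filters of length $\ell\le D$. With stride $s$, the filter $w_i$ has $n=(D-\ell)/s+1$ shifts $w_i^1,\dots,w_i^n\in\mathbb R^D$. As in [1], the shifts are unit vectors and the bias is zero. All norms are Euclidean. The layer $f_{\mathrm{cnn}}:\mathbb R^D\to\mathbb R^K$ is

$$f_{\mathrm{cnn}}(x)_i=\max\{0,\langle w_i^1,x\rangle,\dots,\langle w_i^n,x\rangle\}.$$

The **first assumption** concerns the filters. For some $\mu\ge0$,

$$|\langle w_i^j,w_p^q\rangle|\le\mu\qquad\text{for all } i\ne p\text{ and all } j,q. \tag{A1}$$

Nothing is assumed about two shifts of the same filter.

The **second assumption** concerns the input. It combines A2.1 and A2.2 of [1]:

$$x=\sum_{i=1}^K c_iu_i,\qquad\text{where } c_i\ge0\text{ and } u_i\text{ is a shift of } w_i. \tag{A2}$$

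Let $K_a$ be the number of nonzero entries of $c=(c_1,\dots,c_K)$. Let $\hat K_a$ be the number of activated filters, that is, of nonzero entries of $f_{\mathrm{cnn}}(x)$.

Shang further assumes that $\mu\le1/(K-1)$, and that $c_p>\mu\sum_{i\ne p}c_i$ whenever $c_p>0$ (Assumption A2.3). We impose neither condition.

### 2.2 Norm Bounds

**Bounds for relu.** The following statement contains [1, Theorem 2.2].

**THEOREM 2.1.** *Assume (A1). Every $x$ of the form (A2) satisfies*

$$\bigl(1-(K_a-1)\mu\bigr)\|x\|^2\;\le\;\|f_{\mathrm{cnn}}(x)\|^2\;\le\;\bigl(1+(\hat K_a-1)\mu\bigr)\|x\|^2 .$$

Appendix B gives the full proof. It follows four vectors: the code $c$, the input $x$, the features $y=f_{\mathrm{cnn}}(x)$, and the signal $z$ synthesized from those features. The ratios of their successive norms never decrease:

$$\frac{\|x\|}{\|c\|}\le\frac{\|y\|}{\|x\|}\le\frac{\|z\|}{\|y\|}.$$

Each outer ratio compares a linear combination of incoherent unit vectors with its coefficients, so (A1) controls it directly.

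**Bounds for crelu.** The proof uses only that each filter supplies a finite set of unit vectors obeying (A1). We may therefore adjoin $-w_i^j$ to the shifts of $w_i$. The $i$th feature becomes $\max_j|\langle w_i^j,x\rangle|$, and (A2) then permits coefficients of either sign. Thus the same bounds hold for crelu when pooling keeps each filter's response of largest modulus.

**Significance.** The proof in [1] obtains the lower bound through the comparison

$$\sum_{i:\,c_i>0}\langle u_i,x\rangle^2\le\|f_{\mathrm{cnn}}(x)\|^2. \tag{1}$$

This choice has two costs. First, (1) comes from squaring the inequalities $\langle u_i,x\rangle\le y_i$, which requires control of the signs. That is the purpose of A2.3 and of the positivity lemma [1, Lemma 2.1]. Second, the left side of (1) must still be compared with $\|x\|^2$. For this, [1] restricts to the span of the vectors involved, identifies the frame bound with an eigenvalue, passes from the frame operator to the Gram matrix, and applies Gershgorin's theorem. The upper bound uses a second frame and an orthogonal decomposition of $x$.

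We instead multiply $\langle u_i,x\rangle\le y_i$ by $c_i\ge0$ and sum. This is valid whatever the signs of the responses, and the left side becomes exactly $\|x\|^2$. Both costs disappear. Neither bound needs a frame, a projection or an eigenvalue.

### 2.3 Examination of Assumptions

The two examples below are not needed for the proof. Both have $D=\ell=K$, so $n=1$.

**Without A2.3, inequality (1) can fail.** Take $K=2$, $\langle w_1,w_2\rangle=-1/2$, $\mu=1/2$ and $x=4w_1+w_2$. The responses are $7/2$ and $-1$. The left side of (1) is $53/4$ and the right side is $49/4$. Theorem 2.1 still applies. Here $\|x\|^2=13$, $K_a=2$ and $\hat K_a=1$, so it reads $13/2\le49/4\le13$.

**Even with A2.3, both constants are attained.** Let $K\ge2$, $0\le\mu<1/(K-1)$ and $\rho=\pm\mu$. The matrix with unit diagonal and all other entries $\rho$ is positive definite, so it is the Gram matrix of some unit filters $w_1,\dots,w_K$. The input $x=\sum_iw_i$ satisfies A2.3, and every response equals $\gamma=1+(K-1)\rho>0$. Hence $K_a=\hat K_a=K$, $\|x\|^2=K\gamma$, and

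$$\|f_{\mathrm{cnn}}(x)\|^2=K\gamma^2=\bigl(1\pm(K-1)\mu\bigr)\|x\|^2 .$$

## 3 Summary

Shang's bounds follow from two properties of a pooled feature: it dominates every response of its filter, and it equals one of them unless it is zero. The first gives the lower bound and the second gives the upper bound. No condition on the sizes of the coefficients is needed. The bounds are still close to $\|x\|^2$ only for small coherence, so the gap between theory and trained filters reported in [1] remains.

## Appendix

## A Mathematical Tools

The only tool is the Cauchy–Schwarz inequality, $|\langle a,b\rangle|\le\|a\|\,\|b\|$.

## B Proof of Theorem 2.1

*Proof.* If $x=0$, all three terms vanish, so assume $x\ne0$. Put $y=f_{\mathrm{cnn}}(x)$. Let $v_i$ be a shift of $w_i$ maximizing $\langle v_i,x\rangle$, and put $z=\sum_iy_iv_i$. By the definition of the layer, $\langle u_i,x\rangle\le y_i$ and $y_i^2=y_i\langle v_i,x\rangle$. Since $c_i\ge0$, Cauchy–Schwarz gives

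$$\|x\|^2=\sum_ic_i\langle u_i,x\rangle\le\langle c,y\rangle\le\|c\|\,\|y\|, \tag{S1}$$

$$\|y\|^2=\sum_iy_i\langle v_i,x\rangle=\langle z,x\rangle\le\|z\|\,\|x\|. \tag{S2}$$

In particular, $c$ and $y$ are nonzero by (S1).

Let $t_i$ be any shift of $w_i$, and let $a\in[0,\infty)^K$ have $k$ nonzero entries. Then $(\sum_ia_i)^2\le k\|a\|^2$ by Cauchy–Schwarz. Expanding the square and using $\|t_i\|=1$ and (A1), we get

$$\Bigl|\,\bigl\|\textstyle\sum_ia_it_i\bigr\|^2-\|a\|^2\Bigr|\le\mu\sum_{i\ne p}a_ia_p=\mu\Bigl(\bigl(\sum_ia_i\bigr)^2-\|a\|^2\Bigr)\le(k-1)\mu\|a\|^2. \tag{S3}$$

Now use, in order, (S3) for $x=\sum_ic_iu_i$, then (S1), then (S2), then (S3) for $z=\sum_iy_iv_i$:

$$1-(K_a-1)\mu\;\le\;\frac{\|x\|^2}{\|c\|^2}\;\le\;\frac{\|y\|^2}{\|x\|^2}\;\le\;\frac{\|z\|^2}{\|y\|^2}\;\le\;1+(\hat K_a-1)\mu .$$

Multiplying by $\|x\|^2$ proves the theorem. ∎
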